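# HARD LATENCY SLOs COST O(1) VERIFIER CHANNELS IN CLOSED-LOOP SPECULATIVE DECODING WITH A TWO-CYCLE MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cloud–edge speculative decoding, many edge drafters share one verifier. We ask how many verification channels are needed so that no block ever misses its latency objective (SLO), and how much output is lost when such a system must also learn unknown yields. We study a slotted closed-loop model in which each node has one outstanding block, drafting times lie in known ranges, and the scheduler may idle and stagger the launch. If every SLO exceeds the spread of its node's drafting time by at least two verification cycles, then $\rho+O(1)$ channels suffice, where $\rho$ is the fluid lower bound. The margin is sharp: with one cycle less, the number of channels can be linear in the number of nodes while $\rho$ is arbitrarily small. For feasible instances with fixed drafting times and SLOs of at least two cycles, we also determine the order of the worst-case policy regret. A policy with no violations loses $O(1)$ normalized reward per round after a polynomial transient, and for every channel count some instance forces a loss of $\Omega(1)$ per round. The upper bounds rest on a general theorem: any recurring tasks can be served with all gaps of task $n$ in $\{q_n,q_n+1\}$, using only constantly many channels beyond their density. Its proof uses the recent resolution of the Komlós conjecture. The constants are absolute but large.

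## 1 INTRODUCTION

Speculative decoding lets a small model propose a block of tokens that a large model then checks in one pass (Leviathan et al., 2023; Chen et al., 2023). When drafting runs on edge devices and verification runs in the cloud, blocks from $N$ nodes compete for $K$ verification channels. The operator wants to fill those channels with productive blocks while guaranteeing a deadline to every block.

The SDPS paper (Anonymous, 2027) formulates this admission problem and combines optimistic yield estimates with earliest-deadline-first protection. It guarantees zero violations when $N\le K$, or when the realized trajectory never has more than $K$ critical blocks. Its learning bound compares actions on the algorithm's own trajectory, and it explicitly leaves aside regret against an executable scheduler. Two questions therefore remain. How much capacity does a hard SLO require? How close can a learner that never violates the SLO come to the best scheduler?

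Our starting point is a feature of that paper's model: a request resumes drafting only after its previous block is verified. Delaying one block by one cycle therefore shifts all later uploads of that request. We show that this small amount of control removes all but a constant amount of contention.

There are three difficulties. First, *the constraints are two-sided*. A block cannot be verified before it is drafted, so periods cannot be rounded down to convenient values. A node that drafts for a million cycles may have only two admissible service times. Second, *steering is slow*. Moving a node by $w$ cycles takes at least $w$ services, and each of them must avoid overload. Third, *learning changes the schedule*, and no deadline may be missed during the change.

We address these difficulties with **T**wo-**G**ap **S**cheduling (TGS). In the model of Section 3, our contributions are the following.

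- **A two-gap scheduling theorem.** Arbitrary integer periods can be served with each node's gaps confined to two consecutive values. This costs $O(1)$ extra channels and $O(1)$ total rate error, whatever the number and size of the periods (Theorem 1).
- **Capacity and a sharp threshold.** With a two-cycle margin, the fluid bound is correct up to an additive constant, even for adversarial drafting times. With a one-cycle margin, no function of the fluid bound suffices (Theorem 2).
- **The order of policy regret.** On feasible instances with fixed drafting times and a two-cycle margin, the worst-case long-run loss of the best violation-free learner is $\Theta(1)$ per round, uniformly in $K$ (Theorem 3). Sublinear policy regret is thus impossible in general, but the loss per round does not grow with the system.

## 2 Related Work

**Speculative serving and bandits with delays.** SDPS (Anonymous, 2027) is the source of our model, including exposure-based deadlines and arrivals that depend on past service. Fixed drafting times without deadlines give blocking bandits, for which Basu et al. (2019) obtain a $1-1/e$ approximation with one play per round. For more general recovering rewards and $K$ plays, Simchi-Levi et al. (2021) and Papadigenopoulos et al. (2022) obtain $1-O(1/\sqrt K)$. Those policies may skip an arm indefinitely, whereas ours must meet every deadline. Our guarantee is additive. It gives $1-O(1/K)$ when the verifier is contended and rewards are bounded below.

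**Periodic scheduling and discrepancy.** Pinwheel and windows scheduling bound gaps only from above (Holte et al., 1989). Bar-Noy & Ladner (2003) use $\rho+O(\log\rho)$ channels at large density $\rho$. Kawamura (2024) proves the single-channel threshold $5/6$. Fetik (2026) shows that the single-channel density deficit at minimum period $m$ is $m^{-1+o(1)}$, using phase adjustments for the upper bound. These guarantees allow a task to be served many rounds early, which our model forbids.

The closest two-sided results concern quasi-regular sequences, which bound the *ratio* of the longest gap to the shortest (Kempe et al., 2018; Frisch et al., 2019). We bound their *difference* by one, at the price of spare capacity. Angel et al. (2009) raised a related additive question at full density. To our knowledge, no channel bound depending on density alone was previously known for gaps restricted to two prescribed consecutive values.

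Our main external tool is the Komlós bound of Guo et al. (2026a), also proved by Karingula & Lovett (2026). We extend it to multiple choices by the binary rounding of Lovász et al. (1986); Bansal et al. (2019) give a similar extension of Banaszczyk's theorem. Our use of random phases with a common denominator follows Kempe et al. (2018).

## 3 System Model and Problem Formulation

**Closed-Loop Workflow.** Time consists of rounds $t=1,2,\ldots$, each lasting one verification cycle. In round $t$ the scheduler serves a set $S(t)$ of at most $K$ nodes that have an exposed block. It may leave channels idle.

Each node has one outstanding block. If node $n$ is served in round $t$, its next block is exposed at the start of round $t+\delta+1$. The drafting time $\delta$ includes communication and is an integer in $[d_n,d_n+\eta_n]$. The integers $d_n,\eta_n\ge0$ are known. Within this range, $\delta$ may depend arbitrarily on the past. Drafting times are *fixed* if all $\eta_n=0$.

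**Exposure-Based Latency.** A block exposed in round $e$ and served in round $t$ has latency $t-e+1$, which must not exceed the integer SLO $D_n\ge1$. Put

$$a_n=d_n+\eta_n+1,\qquad b_n=d_n+D_n,\qquad P=\max_n b_n,\qquad \rho=\sum_n\frac1{b_n}. \tag{1}$$

The scheduler staggers the launch: it chooses when node $n$ exposes its first block, and must serve that block by round $b_n$.

A policy is *safe* if it meets every deadline on every sample path. Let $K^\star$ be the least number of channels that admits a safe policy. A *gap* is the distance between consecutive services of one node. Gaps in $[a_n,b_n]$ are admissible for all drafting times. When drafting times are fixed, they are the only admissible gaps.

**Reward and Scheduling Objective.** Serving node $n$ reveals a reward $X_n(t)\in[0,1]$. Conditional on the history and the current decision, its mean is an unknown constant $\mu_n$. For blocks of $L$ draft tokens, the reward is the number of committed tokens divided by $L+1$.

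For fixed drafting times, let $\mathrm{OPT}_H$ be the maximum of $\sum_{t\le H}\sum_{n\in S(t)}\mu_n$ over all infinite safe $K$-channel schedules. The policy regret is

$$\mathrm{Reg}_H=\mathrm{OPT}_H-\mathbb E\sum_{t\le H}\sum_{n\in S(t)}X_n(t). \tag{2}$$

The comparator knows the means, has the same number of channels, and generates its own arrivals.

## 4 TGS Algorithm

**Overview and design rationale.** A node with gaps $q$ and $q+1$ is easiest to steer when its mean gap is $q+\frac12$. Using this mean for every node can cause an unbounded total rate error. TGS therefore uses it only for selected *flexible* nodes. The remaining nodes follow almost exactly periodic patterns, and the flexible nodes cancel the fluctuations of those patterns. We construct schedules on all integer rounds and execute them from round 1.

**Plans.** A *type* is an integer pair $(q,p)$ with $1\le q<P$ and $p\in\{q,q+1\}$. It asks for gaps in $\{q,q+1\}$ and a rate near $1/p$. A *plan* assigns a type $(q_n,p_n)$ to each node, and its *load* is $\sum_n1/p_n$. The *slow* type of node $n$ is $(b_n-1,b_n)$, and its *fast* type is $(a_n,a_n)$.

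**Balanced Tracks.** The flexible nodes are scheduled by the following lemma, proved in Appendix A. Throughout, $C_0=10^6$.

**Lemma 1 (Balanced tracks).** *Let $I$ be a finite set of tracks with integer periods $2\le\pi_i\le\Pi$. Let $G\ge33\Pi^{7/3}$ be a power of two, and let $R=4\lfloor\log_8\Pi\rfloor+4$. Call the integers cells, and call $[fG,(f+1)G)$ frame $f$. There is a deterministic rule that maps any sets $I_f\subseteq I$, $f\in\mathbb Z$, to integer visits $y_{i,k}$, $i\in I$, $k\in\mathbb Z$, with the following properties.*

1. *$|y_{i,k+1}-y_{i,k}-\pi_i|\le1$ and $k\pi_i\le y_{i,k}\le(k+2)\pi_i-2$.*
2. *Every cell $x$ of frame $f$ satisfies*
$$\Big|\#\{(i,k):i\in I_f,\ y_{i,k}=x\}-\sum_{i\in I_f}\frac1{\pi_i}\Big|\le C_0 .$$
3. *The visits in frame $f$ depend only on the sets $I_{f'}$ with $f'\le f+R$.*

TGS identifies round $t$ with the cells $4t,\ldots,4t+3$. Let $F$ be the power of two in $[256P^3,512P^3)$, and take $\Pi=4P$ and $G=4F$. A frame then has $F$ rounds. For each node and each $1\le q<P$, create two tracks of period $4q+2$.

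**Layouts.** A *layout* of a plan gives each node a *seat* of its type and a nominal rate $r_n$. Order the seats lexicographically by $(q_n,p_n,n)$. Class $c\ge0$ consists of the seats with $2^c\le q<2^{c+1}$. Put

$$\Delta_c=\sqrt{5(c+1)2^c},\qquad M_c=4^{c+1}.$$

In class $c$, mark as flexible the shortest initial segment with $\sum1/(q+\frac12)\ge8\Delta_c$, and likewise the shortest such final segment. If no such segment exists, mark the whole class. A flexible seat has rate $1/(q+\frac12)$ and uses a track belonging to its node and its value of $q$. Successive layouts alternate between the two copies of the tracks.

Cut the remaining seats of each type $(q,p)$ into consecutive *full groups* of $p$ seats and at most one *partial group* of $m<p$ seats. A full group has one service per round. For a partial group $g$ in class $c$, choose a multiple $\alpha_g$ of $1/M_c$ such that

$$\frac m{q+1}\le\alpha_g\le\frac mq,\qquad\Big|\alpha_g-\frac mp\Big|\le\frac1{M_c}. \tag{3}$$

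This group has $\lfloor\alpha_gt+\xi_g\rfloor-\lfloor\alpha_g(t-1)+\xi_g\rfloor$ services in round $t$, where $\xi_g$ is a multiple of $1/M_c$. Every group deals its services cyclically to its seats. Their rates are $1/p$ in a full group and $\alpha_g/m$ in a partial group.

With $\{\cdot\}$ denoting fractional part, let $e_g(t)=\{\alpha_gt+\xi_g\}-(M_c-1)/(2M_c)$. Choose the phases $\xi_g$ so that

$$\Big|\sum_{g\in\mathcal G}e_g(t)\Big|\le\Delta_c\quad\text{for all }t \tag{4}$$

whenever $\mathcal G$ is an initial or final segment of the partial groups of class $c$. Appendix B shows that these choices exist.

**Migration.** While a plan is held, all its seats are *open* and each node follows its own seat. A migration to a plan that differs at one node $n^*$ takes $N+1$ frames.

In migration frame $h\le N$, the first $h$ seats of the new layout and the last $N-h$ seats of the old layout are open. In frame $N+1$, the new plan is held. A node $n\ne n^*$ of old rank $i$ follows its old seat through frame $i-1$, is *in transit* in frame $i$, and follows its new seat afterwards. Node $n^*$ is in transit in frames $1,\ldots,N$.

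Each node's last old service is joined to its first new service by inserting services at gaps $q$ or $q+1$, where $q$ comes from its old type. Services of a seat that no node is following are discarded.

**Deferral.** Let $I_f$ consist of the tracks of the flexible seats open in frame $f$. Their visits in frame $f$ are the services of those seats. A group is *intact* if all its seats are open. In round $t$, let $\phi(t)$ be the total rate of the open flexible seats, and let $E(t)$ be the sum of $e_g(t)$ over the intact partial groups. TGS moves

$$u(t)=\big\lfloor\max\{0,\ \phi(t)/8-E(t)-C_0\}\big\rfloor \tag{5}$$

of these visits from cell $4t+3$ to cell $4t+4$, choosing them by a fixed rule. A deferred service is still attributed to its original frame.

> **Algorithm 1: TGS with unknown yields**
>
> **Input:** $(a_n,b_n)_{n\le N}$ and $K\ge\rho+6C_0$.
>
> 1. Hold the all-slow plan through frame $f_0=\lceil N^2P/F\rceil$.
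> 2. Let $\widehat\mu_n$ be the mean of the first $N^2$ rewards of node $n$.
> 3. In decreasing order of $\widehat\mu_n$, change nodes from slow to fast, one per plan. Stop before the load first exceeds $K-6C_0$, or when all nodes are fast.
> 4. Starting in frame $f_0+R+1$, migrate through these plans. Hold the last plan forever.

## 5 Theoretical Analysis

**Two-Gap Schedules.** Our main result is a statement about integer sequences and needs none of the assumptions of the serving model.

**Theorem 1 (Two-gap scheduling).** *Let $q_1,\ldots,q_N$ be positive integers, and let $p_n\in\{q_n,q_n+1\}$. There is a schedule on $\mathbb Z$ in which every gap of node $n$ is $q_n$ or $q_n+1$, and every round has at most*

$$\sum_n\frac1{p_n}+6C_0$$

*services. Its long-run service rates satisfy $\sum_n|r_n-1/p_n|\le120$.*

Theorem 1 is the case without migrations of the next statement.

**Proposition 1 (Safe change of plan).** *Let $x^0,\ldots,x^m$ be plans of load at most $\Lambda$, with consecutive plans differing at one node. Suppose TGS holds $x^0$ through frame $f_0+R$, performs the $m$ migrations, and then holds $x^m$. Then:*

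1. *Every gap of node $n$ lies in $\{q,q+1\}$ for a type $(q,p)$ that $n$ has in one of the plans.*
2. *Every round has at most $\Lambda+6C_0$ services.*
3. *The schedule through frame $f_0$ depends only on $x^0$.*
4. *In any $T$ consecutive rounds after the migrations, node $n$ receives within $3$ of $r_nT$ services. Here the rates and types of $x^m$ satisfy $\sum_n|r_n-1/p_n|\le120$.*

**Capacity under Hard SLOs.** The serving results use one further condition.

**Assumption 1 (Two-cycle margin).** *Every node satisfies $D_n\ge\eta_n+2$, or equivalently $b_n\ge a_n+1$.*

**Theorem 2 (Capacity and its threshold).**

*(a) Under Assumption 1, $\rho\le K^\star\le\rho+6C_0$.*

*(b) For all integers $N,D\ge1$ and $\eta\ge D-1$, and every $\varepsilon>0$, there is an instance with all $D_n=D$ and $\eta_n=\eta$ such that $\rho<\varepsilon$ and $K^\star=\lceil N/D\rceil$.*

Larger margins give a guarantee for any number of channels, including one.

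**Corollary 1 (Few channels).** *Let $D=\min_n(D_n-\eta_n)$. For every integer $1\le\ell\le D/5$,*

$$K^\star\le\big\lceil(1+8\ell/D)\rho+C_0/\ell\big\rceil .$$

Taking $\ell=\lfloor\sqrt D\rfloor$ for $D\ge25$ shows that utilization $\rho/K\le1-O(D^{-1/2})$ is always feasible, however long the drafting times are.

**Policy Regret.** Let $C=7C_0$.

**Theorem 3 (Constant loss per round is achievable and necessary).** *Consider instances with fixed drafting times that satisfy Assumption 1 and $K\ge K^\star$.*

*(a) Every such instance has a safe policy that does not know $\mu$ and satisfies, for all $\mu$ and $H$,*

$$\mathrm{Reg}_H\le CH+O\big(K(N^2+\log P)P^3\big). \tag{6}$$

*If $K\ge\rho+6C_0$, Algorithm 1 is such a policy. Otherwise any fixed safe schedule is.*

*(b) For every $K\ge1$ there is such an instance, with node-dependent SLOs and two possible reward laws, on which every safe policy has $\mathrm{Reg}_H\ge10^{-5}H-O(1)$ under at least one of the laws.*

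Every verified block commits at least one token, so $\mu_n\ge1/(L+1)$ in speculative decoding. Suppose also that the verifier is contended, meaning $\sum_n1/a_n\ge K$. The proof of (a) then shows that the policy attains a fraction at least $1-C(L+1)/K$ of the optimal long-run output.

Appendix B proves Proposition 1 and Theorem 1. Appendix C proves Theorem 2 and Corollary 1, and Appendix D proves Theorem 3.

## 6 Conclusion

In the slotted closed-loop model, a two-cycle margin makes the fluid capacity attainable up to constantly many channels, and a one-cycle margin does not. With fixed drafting times and the two-cycle margin, safe learning costs a constant per round in the worst case. Our constants are far too large for deployment, and finding their true size is the main question left open.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Apart from textbook facts, the proofs of the numbered results use one external theorem, stated in Appendix A.1. Appendix E discusses the scope of the model.

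# APPENDIX

## A Detailed Proof of Lemma 1

### A.1 Vector Balancing

We use the following theorem (Guo et al., 2026a, Theorem 1.1).

*For any $v_1,\ldots,v_m\in\mathbb R^d$ with $\|v_i\|_2\le1$, there are signs $\epsilon_i\in\{-1,1\}$ such that $\|\sum_i\epsilon_iv_i\|_\infty<3\sqrt{2\pi}$.*

**Lemma 2.** *Let $Z_1,\ldots,Z_m$ be random vectors in $\mathbb R^d$, each taking finitely many values, all of Euclidean norm at most $\sigma>0$. One can choose a value $z_i$ of each $Z_i$ so that $\|\sum_i(z_i-\mathbb EZ_i)\|_\infty\le16\sigma$.*

*Proof.* For large $h$, replace each distribution by one on the same values whose probabilities are multiples of $2^{-h}$. This can be done while moving the sum of the means by at most $\sigma/2$ in the maximum norm.

For $\ell=h,\ldots,1$, proceed as follows. In each distribution, an even number of values have probability an odd multiple of $2^{-\ell}$. Pair these values. The differences within pairs have norm at most $2\sigma$. Apply the theorem to all these differences, and move mass $2^{-\ell}$ within each pair in the direction given by its sign. All probabilities become nonnegative multiples of $2^{-\ell+1}$, and the sum of the means moves by at most $2^{-\ell}\cdot6\sqrt{2\pi}\,\sigma$.

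At the end, each distribution is a point mass. The total error is at most $(\frac12+6\sqrt{2\pi})\sigma<16\sigma$. □

**Roadmap.** Step 1 perturbs each arithmetic progression by slowly varying random offsets at many scales, so that the expected load is exactly constant. Step 2 fixes the randomness from the coarsest scale to the finest. Step 3 uses the smoothing by the unfixed scales to represent each choice by a short vector. Step 4 balances these vectors and obtains errors that sum geometrically.

### A.2 Step 1: A Random Perturbation with Constant Mean Load

Let $J_i=\lfloor\log_8\pi_i\rfloor$ and $J=\lfloor\log_8\Pi\rfloor$. Track $i$ has levels $j=0,\ldots,J_i$, with amplitudes

$$w_{i,j}=8^j\quad(j<J_i),\qquad w_{i,J_i}=\pi_i .$$

Thus $w_{i,j}<8^{j+1}$ and $\sum_jw_{i,j}<2\pi_i$.

An index $k$ is a *tick* of level $j$ if $k\equiv2^j\pmod{2^{j+1}}$. Each index is a tick of at most one level. Put $B_j=32\cdot16^j$. There are exactly $2\cdot8^{j+1}$ ticks of level $j$ strictly between consecutive multiples of $B_j$.

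Fix $i,j$ and write $w=w_{i,j}$. For $b\in\mathbb Z$, let the *anchor* $\theta_b=\theta_{i,j,b}$ be uniform on $\{0,\ldots,2w-1\}$. All anchors of all tracks and levels are independent. For $bB_j\le k<(b+1)B_j$, let $m(k)$ count the level-$j$ ticks in $(bB_j,k]$, and define

$$\psi(k)=\Big(\theta_b+\min\{m(k),\ (\theta_{b+1}-\theta_b)\bmod2w\}\Big)\bmod2w,$$

$$g_{i,j}(k)=\min\{\psi(k),\ 2w-1-\psi(k)\}.$$

The sequence $\psi$ walks around a cycle from one anchor to the next, and there are enough ticks to finish each walk. Hence $g_{i,j}(k)-g_{i,j}(k-1)$ has absolute value at most one, and it vanishes unless $k$ is a level-$j$ tick. Set

$$y_{i,k}=k\pi_i+\sum_{j=0}^{J_i}g_{i,j}(k). \tag{A.1}$$

At most one offset changes at each index, and the offsets sum to at most $\sum_jw_{i,j}-1\le2\pi_i-2$. Property 1 therefore holds for every choice of anchors.

The anchor $\theta_b$ is independent of $(\theta_{b+1}-\theta_b)\bmod2w$, so $\psi(k)$ is uniform. Consequently $g_{i,j}(k)$ is uniform on $\{0,\ldots,w_{i,j}-1\}$, and different levels are independent. The law of $y_{i,k}-k\pi_i$ thus does not depend on $k$. The top level makes this law uniform modulo $\pi_i$, so

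$$\sum_k\Pr[y_{i,k}=x]=1/\pi_i\qquad\text{for every cell }x. \tag{A.2}$$

### A.3 Step 2: Fixing the Anchors in Stages

Process the levels in the order $J,J-1,\ldots,0$. At each level, first fix all anchors with even $b$, and then all anchors with odd $b$. This gives $2(J+1)$ stages.

Let $\chi_i(x)=1$ if $i\in I_f$ for the frame $f$ containing $x$, and let $\chi_i(x)=0$ otherwise. Define

$$\Phi(x)=\sum_i\chi_i(x)\sum_k\Pr[y_{i,k}=x],$$

where probability is taken over the anchors not yet fixed. By (A.2), $\Phi$ initially equals $\sum_{i\in I_f}1/\pi_i$ on frame $f$. After the last stage, it equals the count in property 2.

Consider a stage at level $j$. Each visit of a track with $J_i\ge j$ is defined using two consecutive level-$j$ anchors, and exactly one of them belongs to this stage. For an anchor $v=(i,j,b)$ of the stage, put

$$h_v^\theta(x)=\chi_i(x)\sum_{(b-1)B_j\le k<(b+1)B_j}\Pr[y_{i,k}=x\mid\theta_v=\theta], \tag{A.3}$$

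with the earlier stages fixed. No visit appears in two of these sums. Assigning values $\theta_v$ to all anchors of the stage therefore changes $\Phi$ by exactly

$$\sum_v\big(h_v^{\theta_v}-\mathbb E_\theta h_v^\theta\big). \tag{A.4}$$

Only finitely many terms are nonzero at any one cell.

### A.4 Step 3: Each Anchor Has Small Norm

Let $s=4^j$. For $h:\mathbb Z\to\mathbb R$, define the linear map

$$(\Gamma h)(x)=\begin{cases}h(x),&s\mid x,\\ s\,(h(x)-h(x-1)),&s\nmid x.\end{cases}$$

Telescoping from the preceding multiple of $s$ gives

$$\|h\|_\infty\le2\|\Gamma h\|_\infty. \tag{A.5}$$

Since $s$ divides $G$, we also have $\Gamma(\chi_ih)=\chi_i\Gamma h$.

Let $\nu$ be the conditional law of one visit in (A.3). We claim that

$$\|\Gamma\nu\|_2^2\le2^{14}\,32^{-j}. \tag{A.6}$$

*Case $j\le1$.* The image of a point mass has squared norm at most $2s^2\le32$. Convexity gives (A.6).

*Case $j\ge2$.* Levels $j-1$ and $j-2$ are still unfixed. Write $w'=8^{j-1}$ and $w''=8^{j-2}$, and let $U_w$ be the uniform law on $\{0,\ldots,w-1\}$. Then $\nu$ is a mixture of translates of $\omega=U_{w'}*U_{w''}$. By convexity, it suffices to treat one translate.

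The function $\omega$ is at most $1/w'$ and is supported on fewer than $2w'$ consecutive cells. The multiples of $s$ therefore contribute at most

$$\frac{2w'/s+1}{w'^2}=16\cdot32^{-j}+64\cdot64^{-j}\le32\cdot32^{-j}$$

to the squared norm. Moreover,

$$\omega(x)-\omega(x-1)=\frac{U_{w''}(x)-U_{w''}(x-w')}{w'}.$$

Hence the other cells contribute at most $2s^2/(w'^2w'')=8192\cdot32^{-j}$. This proves (A.6).

For visit $k$, the function $\Gamma\nu$ is supported in $[k\pi_i,(k+2)\pi_i)$. Every cell lies in two such intervals, and (A.3) contains $2B_j$ visits. Applying Cauchy–Schwarz at each cell gives

$$\|\Gamma h_v^\theta\|_2^2\le2\cdot2B_j\cdot2^{14}\,32^{-j}=2^{21-j}=:\sigma_j^2. \tag{A.7}$$

### A.5 Step 4: Balancing Frame by Frame

Locate the anchor $(i,j,b)$ at cell $bB_j\pi_i$. The support of $\Gamma h_v^\theta$ lies within distance

$$(B_j+1)\pi_i\le33\Pi^{7/3}\le G$$

of this cell. For each frame, apply Lemma 2 to the finitely many random vectors $\Gamma h_v^\theta$ whose anchors belong to the current stage and are located in that frame. Take the lexicographically first choice of anchor values that meets the bound of the lemma.

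Each cell is affected by the anchors of at most three frames. By (A.4), (A.5) and (A.7), the stage changes $\Phi$ by at most $2\cdot3\cdot16\sigma_j$ at every cell. The total change over all stages is at most

$$192\sum_{j\ge0}2^{(21-j)/2}<10^6 .$$

This proves property 2.

For property 3, the choice made in frame $f$ uses $I_{f-1},I_f,I_{f+1}$ and anchors of earlier stages located in frames at most $f+2$. By induction, the choice at the $r$-th stage depends only on the sets $I_{f'}$ with $f'\le f+2r-1$. A visit that can fall in frame $f$ depends only on anchors located in frames at most $f+1$. Since $r\le2(J+1)$, no set beyond $I_{f+4(J+1)}$ is used. ■

## B Proofs of Proposition 1 and Theorem 1

**Step 1: layouts exist.** The interval in (3) has length $m/(q(q+1))\ge1/M_c$, and $m/p$ is one of its endpoints. Hence $\alpha_g$ exists. Since $m\le q$, we have $\alpha_g\le1$, so every group has at most one service per round.

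Class $c$ has at most $2^{c+1}$ partial groups. Choose their phases independently and uniformly from $\{0,1/M_c,\ldots,(M_c-1)/M_c\}$. Each $e_g(t)$ then has mean zero, lies in $[-\frac12,\frac12]$, and is $M_c$-periodic in $t$. By Hoeffding's inequality, (4) fails for a given segment and round with probability at most $2e^{-5(c+1)}$.

There are at most $2\cdot2^{c+1}$ segments and $4^{c+1}$ residues of $t$. The total failure probability is at most $4\cdot8^{c+1}e^{-5(c+1)}<1/4$, so suitable phases exist.

**Step 2: the rate error is bounded.** A flexible seat in class $c$ has $|r-1/p|=r/(2p)\le r2^{-c-1}$. The flexible seats of the class have total rate at most $2(8\Delta_c+1)$. Each partial group contributes error at most $1/M_c$, and full groups contribute none. Therefore

$$\sum_n\Big|r_n-\frac1{p_n}\Big|\le\sum_{c\ge0}\big((8\Delta_c+1)2^{-c}+2^{-c-1}\big)\le\frac{8\sqrt5}{(1-2^{-1/2})^{3/2}}+3<120. \tag{B.1}$$

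Here we used $\sum_c\sqrt{c+1}\,z^c\le(1-z)^{-3/2}$, which follows from Cauchy–Schwarz.

**Step 3: enough visits can be deferred.** The open seats of a layout form a prefix or a suffix of its order. Its intact partial groups in class $c$ therefore form a segment covered by (4). If this segment is nonempty, then one of the two flexible segments of the class is entirely open and has rate at least $8\Delta_c$. Summing over classes and over the at most two layouts gives

$$|E(t)|\le\phi(t)/8. \tag{B.2}$$

By Lemma 1, cell $4t+3$ contains at least $\max\{0,\phi(t)/4-C_0\}$ visits of open seats. By (5) and (B.2), this is at least $u(t)$. The same two formulas give

$$\phi(t)/8-E(t)-C_0-1\le u(t)\le\phi(t)/8-E(t). \tag{B.3}$$

**Step 4: all gaps are admissible.** Consecutive visits of a track are between $4q+1$ and $4q+3$ cells apart. After deferral they are between $4q$ and $4q+4$ cells apart, so their rounds differ by $q$ or $q+1$.

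A seat in a full group has gap $p$. The $k$-th service of a partial group occurs in round $\lceil(k-\xi_g)/\alpha_g\rceil$. Each gap of one of its seats is thus the floor or the ceiling of $m/\alpha_g\in[q,q+1]$.

In a migration, the rank of each node other than $n^*$ changes by at most one. Every node therefore follows only open seats. Its last old service and first new service are at least $F\ge q^2$ rounds apart, even if the former was deferred. Write this distance as $kq+r$ with $0\le r<q\le k$. It is the sum of $r$ gaps of length $q+1$ and $k-r$ gaps of length $q$, so the inserted services exist. This proves property 1.

A seat has a service in every frame in which it is open. Inserted services consequently lie in a transit frame of their node or in an adjacent frame. At most two nodes are in transit in any frame, so any round has at most six inserted services.

**Step 5: the fluctuations cancel.** From one round to the next, at most one seat opens and at most one closes. Hence $\phi(t-1)-\phi(t)\le1$, and at most two groups become or cease to be intact.

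By Lemma 1 and (B.3), the number of flexible services in round $t$ is at most

$$\phi(t)+4C_0+u(t-1)-u(t)\le\phi(t)+5C_0+2+E(t)-E(t-1). \tag{B.4}$$

A partial group has exactly $\alpha_g-e_g(t)+e_g(t-1)$ services in round $t$. Let $\gamma(t)$ be the total rate of the intact groups. Since $|e_g|\le\frac12$, these groups have at most

$$\gamma(t)-E(t)+E(t-1)+1 \tag{B.5}$$

services. Groups are intervals in the seat order, so at most two groups are partly open. They contribute at most two services.

Apart from $n^*$, at most one node has two open seats: in migration frame $h$, it must have old rank $h+1$. The sum of $1/p$ over open seats is therefore at most $\Lambda+2$. Applying (B.1) to both layouts gives $\phi(t)+\gamma(t)\le\Lambda+242$.

The terms involving $E$ cancel when (B.4) and (B.5) are added. Including partly open groups and inserted services, the load is at most $\Lambda+5C_0+253\le\Lambda+6C_0$. This proves property 2.

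**Step 6: causality and rates.** The sets $I_f$ with $f\le f_0+R$ depend only on $x^0$, and no service is inserted before frame $f_0+R$. Property 3 now follows from Lemma 1.

After deferral, visit $k$ of a track still lies in $[k\pi_i,(k+2)\pi_i)$. Any $4T$ consecutive cells therefore contain within $3$ of $4T/\pi_i$ of its visits. A group has within $1$ of its mean number of services in any interval, and it deals them cyclically. Together with (B.1), these facts prove property 4.

Theorem 1 follows by taking $m=0$ and $P=1+\max_nq_n$. ■

## C Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2(a).** If every drafting time equals $d_n$, a safe policy serves node $n$ at least $\lfloor H/b_n\rfloor$ times in $H$ rounds. Summing over $n$ and letting $H\to\infty$ gives $K^\star\ge\rho$.

For the upper bound, apply Theorem 1 to the all-slow plan. Its gaps lie in $\{b_n-1,b_n\}\subseteq[a_n,b_n]$, and each node is served in rounds $1,\ldots,b_n$. Expose each node's first block in the round of its first service. The resulting schedule is safe for all drafting times. ■

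**Proof of Theorem 2(b).** Choose $d_n$ so that the numbers $d_n+\eta+1$ are distinct primes, large enough that $\rho<\varepsilon$.

Suppose a block exposed in round $e$ is served in round $t$. Safety gives $0\le t-e\le D-1\le\eta$, so the drafting time $d_n+\eta-(t-e)$ is allowed. With this drafting time, the next exposure occurs in round $e+d_n+\eta+1$, whatever $t$ was.

Exposures then form arithmetic progressions with pairwise coprime differences. By the Chinese remainder theorem, all $N$ nodes expose a block in some common round. These blocks must be served within $D$ rounds, so $KD\ge N$.

Conversely, $\lceil N/D\rceil$ channels can reserve a slot for each node once every $D$ rounds. Serving each block in its node's next reserved slot is safe. ■

**Proof of Corollary 1.** Let each cell consist of $\ell$ rounds. Apply Lemma 1 with one track per node, always in $I_f$, of period $\pi_n=\lfloor b_n/\ell\rfloor-2\ge3$. Since $\ell\pi_n>b_n-3\ell$ and $b_n\ge D\ge5\ell$, each cell contains at most

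$$\ell(1+8\ell/D)\rho+C_0$$

visits. With the stated number of channels, they fit into the $\ell$ rounds of the cell.

Every resulting gap is at most $(\pi_n+2)\ell-1<b_n$. It is also at least $(\pi_n-2)\ell+1>b_n-5\ell+1\ge a_n$. The schedule is therefore safe. ■

## D Proof of Theorem 3

### D.1 Upper Bound

**Step 1: a fluid bound on every schedule.** For $k\ge\rho$, define

$$V_\mu(k)=\max\Big\{\sum_n\mu_nz_n:\ \frac1{b_n}\le z_n\le\frac1{a_n},\ \sum_nz_n\le k\Big\}.$$

Lowering coordinates towards $1/b_n$ shows that

$$V_\mu(k')\le V_\mu(k)+k'-k\qquad(k'\ge k\ge\rho). \tag{D.1}$$

A safe schedule serves node $n$ between $\lfloor H/b_n\rfloor$ and $\lceil H/a_n\rceil$ times in $H$ rounds. Changing each count by at most one and dividing by $H$ gives a feasible vector for $V_\mu(K+N/H)$. Thus

$$\mathrm{OPT}_H\le HV_\mu(K)+2N. \tag{D.2}$$

If $K<\rho+6C_0$, every safe schedule earns at least

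$$HV_\mu(\rho)-N\ge H(V_\mu(K)-6C_0)-N$$

in expectation, and (6) follows. From now on assume $\Lambda:=K-6C_0\ge\rho$.

**Step 2: Algorithm 1 is executable and safe.** All its plans have load at most $\Lambda$. Under Assumption 1, both the slow and the fast type have gaps in $[a_n,b_n]$. Properties 1 and 2 of Proposition 1 give safety on $K$ channels for every reward sequence. By property 3, the schedule through frame $f_0$ can be executed before the estimates are known. It contains at least $N^2$ services of each node.

**Step 3: the final plan is nearly optimal.** The centered rewards are martingale differences with conditional variance at most $1/4$. Hence $\mathbb E|\widehat\mu_n-\mu_n|\le1/(2N)$, and $\mathbb E\|\widehat\mu-\mu\|_1\le1/2$.

Raising coordinates in decreasing order of $\widehat\mu_n$ solves $V_{\widehat\mu}(\Lambda)$. Algorithm 1 omits only the last partial increase. Its final target rates $z_n=1/p_n$ therefore satisfy $\langle\widehat\mu,z\rangle\ge V_{\widehat\mu}(\Lambda)-1$.

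Let $z^*$ attain $V_\mu(\Lambda)$. Since $\|z^*-z\|_\infty\le1$,

$$\langle\mu,z^*-z\rangle\le1+\|\widehat\mu-\mu\|_1 .$$

Combining this with (B.1) and (D.1), the final nominal rates satisfy

$$\mathbb E\langle\mu,r\rangle\ge V_\mu(K)-6C_0-122\ge V_\mu(K)-C. \tag{D.3}$$

**Step 4: assembling the bound.** There are at most $N$ migrations. They end by round

$$T_0=(f_0+R+N(N+1)+1)F=O\big((N^2+\log P)P^3\big).$$

For $H\ge T_0$, property 4 of Proposition 1 and (D.3) give expected reward at least $(H-T_0)(V_\mu(K)-C)-3N$. Using (D.2) and $V_\mu(K)\le K$, we obtain

$$\mathrm{Reg}_H\le CH+KT_0+5N .$$

For $H<T_0$, the regret is at most $KT_0$. This proves (6).

Finally, suppose $\sum_n1/a_n\ge K$ and all $\mu_n\ge1/(L+1)$. Then $V_\mu(K)\ge K/(L+1)$. In both cases above the long-run reward is at least $V_\mu(K)-C$, which gives the ratio stated after Theorem 3. ■

### D.2 Lower Bound

**Step 1: the instance.** Use $2K-1$ *filler* nodes with $[a,b]=[1,2]$, together with six further nodes.

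| Node | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $[a,b]$ | $[3,4]$ | $[8,9]$ | $[48,49]$ | $[48,49]$ | $[16,24]$ | $[24,48]$ |

Rewards are independent and take the values $\frac12$ and $1$. Under law $\mathbb P_5$, node 5 returns $1$ with probability $2/3$, and every other node does so with probability $1/3$. Law $\mathbb P_6$ favors node 6 in the same way. The favored node's mean exceeds all other means by $1/6$.

**Step 2: safety forces an early, permanent choice.** In any two consecutive rounds, the fillers use at least $2K-1$ of the $2K$ slots. The services of nodes 1–6 therefore occupy distinct, nonadjacent rounds. After the first service of node 1, nodes 2–6 can be served only at midpoints of its gaps of length 4.

Node 2 has a service in some round $\tau\in[5,13]$. Each later gap of node 2 equals 4 plus a sum of complete gaps of node 1. That sum must be 4 or 5, so it is a single gap of length 4. From round $\tau$ on, nodes 1 and 2 thus have exact periods 4 and 8.

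Nodes 3–6 are then confined to the rounds $\tau+4+8k$, which we call *holes*. Measured in holes, nodes 3 and 4 have exact period 6, node 5 has gaps 2 or 3, and node 6 has gaps at least 3.

Up to translation, nodes 3 and 4 permanently occupy the hole residues $\{0,1\}$, $\{0,2\}$ or $\{0,3\}$ modulo 6. Which case occurs is determined by round $\tau+49\le62$. Let $\mathcal B$ be the event that it is $\{0,3\}$.

**Step 3: each choice limits one node.**

- With $\{0,3\}$, node 5 uses at most one of residues $1,2$ and at most one of residues $4,5$ in each cycle. It receives at most two services per six holes.
- With $\{0,1\}$, node 5 must use residues 2 and 5. Node 6 is confined to residues $3,4$ and receives at most one service per six holes.
- With $\{0,2\}$, node 5 must use residue 1. Node 6 is confined to residues $3,4,5$ and again receives at most one service per six holes.

For comparison, serve node 1 in rounds $2\bmod4$ and node 2 in rounds $0\bmod8$. Serve $K$ fillers in odd rounds and the other $K-1$ in even rounds. Fill the rounds $4\bmod 8$ by repeating either

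$$(3,5,4,5,6,5)\qquad\text{or}\qquad(3,5,6,4,5,6).$$

Both schedules are safe and use every slot. The first serves node 5 three times per 48 rounds, and the second serves node 6 twice per 48 rounds.

A safe schedule therefore loses at least $H/288-O(1)$ in total mean reward on $\mathcal B$ under $\mathbb P_5$. It loses at least as much on $\mathcal B^c$ under $\mathbb P_6$. On every other path, its loss against $\mathrm{OPT}_H$ is nonnegative.

**Step 4: the choice precedes the information.** In the first 62 rounds, nodes 5 and 6 produce at most $4+3=7$ observations. Each changes the likelihood ratio by a factor of at most two, so $\mathbb P_5(\mathcal B)\ge2^{-7}\mathbb P_6(\mathcal B)$. Consequently,

$$\mathbb P_5(\mathcal B)+\mathbb P_6(\mathcal B^c)\ge2^{-7}.$$

One of these probabilities is at least $2^{-8}$. Under the corresponding law,

$$\mathrm{Reg}_H\ge\frac{H}{288\cdot256}-O(1)\ge10^{-5}H-O(1).\qquad■$$

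## E Discussion of the Assumptions

**Relation to the SDPS model.** We specialize the closed-loop regime of Anonymous (2027) to one request per node, equal verification cycles and known drafting-time ranges. We also allow node-dependent SLOs, idling and a staggered launch. Some control of the launch is necessary, because $N$ simultaneous first blocks with a common SLO $D$ already require $N/D$ channels. Our results concern TGS and do not establish new upper bounds for SDPS itself.

**Why feedback matters.** The upper bounds do not cover nodes that pipeline several requests. If a drafter uploads on a fixed clock regardless of verification times, the scheduler cannot shift its phase. The alignment used in the proof of Theorem 2(b) can then occur again.

**Scope of the regret lower bound.** The instance in Appendix D.2 has less than one channel of slack above $\rho$. We do not know whether a sufficiently large constant slack permits sublinear regret against the exact optimum.

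**Computation.** Guo et al. (2026b) find a Komlós signing with discrepancy at most 8272 in polynomial time in the unit-cost real-RAM model. Using their algorithm to make the choices in Appendix A.5 only increases $C_0$ to a larger absolute constant. Each balancing problem has size polynomial in $N$ and $P$, and its entries are obtained by finite convolutions. The phases in (4) can be sampled and checked, with constantly many trials per class in expectation. Each frame of TGS can thus be computed with an expected number of arithmetic operations polynomial in $N$ and $P$. We make no efficiency claim for finding a safe schedule when $K<\rho+6C_0$.
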